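# AC Optimal Power Flow Has Polynomial Smoothed Complexity on Bounded-Treewidth Networks with a Voltage-Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper addresses the computation of photovoltaic (PV) inverter setpoints that are globally optimal for the nonconvex AC optimal power flow (OPF) problem, whether or not its semidefinite relaxation is exact. The network is assumed to have a voltage-stability margin and bounded treewidth, as every radial multi-phase feeder does. Costs and inverter operating regions are convex, and voltage and line limits may bind. A controller is synthesized that issues exactly feasible setpoints with certified optimality gaps. Suppose that the inverters' linear cost coefficients and one common offset of the limits are independent, with densities at most $1/\sigma$. Then, with probability at least $1-\delta$, the controller certifies a gap $\varepsilon$, or infeasibility, within $\log(2/\varepsilon)$ times a number of operations that is polynomial in the network size, the magnitude of the data, $1/\sigma$ and $1/\delta$. The exact solution of a convex program counts as one operation. The problem is NP-hard if either the randomness or the treewidth bound is removed.

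**Index Terms**—Distribution systems, photovoltaic inverter control, optimal power flow, global optimization, smoothed analysis.

## I. Introduction

Feeders with a large share of PV generation are often operated at their voltage or export limits. The choice of inverter setpoints is then a nonconvex OPF problem. Dall'Anese, Dhople and Giannakis [1] proposed refreshing the setpoints while this problem is being solved. Their controller converges to a solution of the semidefinite programming (SDP) relaxation, which is guaranteed to solve the OPF when it has rank one. They left open the design of provably convergent controllers for the nonconvex problem itself.

Most global guarantees still rest on exactness of a relaxation [2]. For radial networks, the known conditions restrict which limits may bind, restrict the objective, or shrink the feasible set [3], [4]; see [5], [6] for recent refinements. Methods that work on the nonconvex model directly are guaranteed to reach stationary points [7], [8]. Moment hierarchies are exact at a finite order for generic data [9], but that result does not bound the order.

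Some restriction is unavoidable, because AC feasibility is NP-hard on trees [10]. The closest general results are those of Bienstock and Muñoz [11] for bounded treewidth and of Dvijotham *et al.* [12] for trees. Both discretize the variables. Their cost is polynomial in $1/\varepsilon$, hence exponential in the number of correct digits, and their solutions satisfy the constraints only approximately.

This paper shows that the hard instances are rare, in the sense of smoothed analysis [13]. The results concern networks with bounded treewidth and a voltage-stability margin, and convex programs are counted as single operations.

1. A deterministic controller issues exactly feasible setpoints with certified gaps. The work per digit of accuracy is polynomial in the size of the instance and in a condition number, which the controller need not know.
2. The condition number is polynomially bounded with high probability when prices and limits are slightly random. Loads, irradiance and impedances can be adversarial.
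3. Neither the randomness nor the treewidth bound can be dropped without making the problem NP-hard.

The feasible set may be disconnected, and no rank condition is imposed.

Several ingredients are borrowed. Beier and Vöcking [14] derived smoothed polynomial complexity from pseudopolynomial algorithms for binary programs. Exact penalization for almost every right-hand side goes back to Clarke [15], and generic quadratic growth is known qualitatively [16]. Shrinking grids are classical in convex optimization [17]. The need for second-order accuracy near a minimizer is known in global optimization as the cluster problem [18].

That need is the main obstacle here. Once the optimum is confined to a ball of radius $r$, halving the radius requires costs accurate to order $r^2$. A uniform grid with a fixed number of points makes errors of order $r$. The new step uses cells shaped like the projections of a convex sublevel set, and repairs all mismatches between neighboring bags by one convex combination. A fixed number of cells then gives second-order accuracy at every scale.

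Section II formulates the problem. Section III presents the controller and the main theorem, and Section IV describes its message-passing step. Section V gives the hardness results, and Section VI concludes.

## II. Problem Formulation

*Notation.* $(\cdot)^*$ and $(\cdot)^{\mathsf H}$ denote conjugation and conjugate transposition, and $\|\cdot\|_F$ is the Frobenius norm. For setpoints $u_i=P_i+\mathrm jQ_i$, $\|\mathbf u\|_\infty$ is the largest of the numbers $|P_i|,|Q_i|$. An *operation* is an arithmetic operation, a comparison, or the exact solution of one of the convex programs specified below, all of which have polynomial size.

### A. Network and OPF problem

Nodes $1,\dots,N$ are bus-phase pairs. Node $0$ is the substation, with $V_0=1$. The fixed phase voltages of a multi-phase substation are multiples of $V_0$ and are absorbed into the admittances $Y_{i0}$. The current injected at node $i$ is $\sum_{j=0}^NY_{ij}V_j$.

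Node $i$ has a constant-power load $d_i\in\mathbb C$ and an inverter setpoint $u_i$ in a nonempty compact convex set $\mathcal Y_i\subset\mathbb C$. If there is no inverter, $\mathcal Y_i=\{0\}$. This covers reactive compensation, curtailment and joint control, that is, strategies (c1)–(c3) of [1]. With $\mathbf v=[V_0,\dots,V_N]^{\mathsf T}$, consider

$$(\mathrm{OPF}_\theta)\qquad \min\ J:=H(\mathrm{Tr}(\mathbf C\mathbf W))+\sum_{i=1}^N\big(G_i(u_i)+\xi_i^PP_i+\xi_i^QQ_i\big)\tag{1a}$$

subject to

$$\sum_jY_{ij}^*W_{ij}=u_i-d_i,\qquad u_i\in\mathcal Y_i,\qquad i=1,\dots,N,\tag{1b}$$

$$\mathrm{Tr}(\mathbf A_m\mathbf W)\le b_m+\theta\qquad\text{for all }m,\tag{1c}$$

$$\mathbf W=\mathbf v\mathbf v^{\mathsf H},\qquad V_0=1.\tag{1d}$$

The functions $H$ and $G_i$ are convex and continuous, and may be linear. The matrices $\mathbf C$ and $\mathbf A_m$ are Hermitian. Typically $\mathrm{Tr}(\mathbf C\mathbf W)$ is the substation power or the total loss.

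The limits (1c) include an upper and a lower bound on every $|V_i|^2$. They may also bound line currents and real line flows. The scalar $\theta$ shifts all limits, at rates set by the scaling of $(\mathbf A_m,b_m)$. An *instance* has $\theta\in[0,1]$ and all $\xi_i^P,\xi_i^Q\in[-1,1]$. Other values of $\theta$ occur only in the analysis.

**Assumption 1 (bounded treewidth).** A rooted tree of $n=O(N)$ nonempty *bags* $\mathcal B_a\subset\{0,\dots,N\}$ is given, with the following properties.

- Each bag has at most $\omega$ nodes and at most two children.
- The bags containing any given node form a nonempty connected subtree.
- If $Y_{ij}\ne0$ or $C_{ij}\ne0$, then $i$ and $j$ share a bag.
- Each $\mathbf A_m$ is supported on one bag or is a multiple of $\mathbf C$. □

Radial networks of any degree satisfy this with $\omega=2$ in the single-phase case and $\omega\le6$ in the unbalanced three-phase case. Throughout, $\omega$ is fixed.

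**Assumption 2 (voltage-stability margin).** The matrix $(Y_{ij})_{i,j\ge1}$ has an inverse $\mathbf Z$. At $\theta=2$, the lower voltage limits imply $|V_i|\ge\underline V$, where $0<\underline V\le1$. For some $\gamma\in(0,1)$,

$$\sum_{j=1}^N|Z_{ij}|\max_{u_j\in\mathcal Y_j}|u_j-d_j|\le(1-\gamma)\underline V^2,\qquad i=1,\dots,N.\tag{2}$$

□

This is an a priori form of the nonsingularity criterion in [19]. For $\underline V=0.9$ and $\gamma=0.1$, it allows a linearized voltage deviation of about $0.73$ pu. The usual sufficient condition for power-flow solvability allows $0.25$ pu [20].

Let $\Lambda\ge2$ be a known bound on the magnitude of the data. It bounds:

- the number of limits, $1/\gamma$, $1/\underline V$, and the upper voltage limits at $\theta=2$;
- the moduli of the loads, of the points of $\mathcal Y_i$, and of the entries of $\mathbf Y,\mathbf Z,\mathbf C,\mathbf A_m$;
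- $|G_i|$, $|H|$ and the Lipschitz constant of $H$, over the set $\mathcal X_2$ defined below.

The next assumption is used only in probabilistic statements.

**Assumption 3 (random prices and offset).** The variables $\theta,\xi_i^P,\xi_i^Q$ are independent, and each has a density bounded by $1/\sigma$. □

For example, each may be uniform on an interval of length $\sigma$.

### B. SDP relaxation

Keep only the entries $W_{ij}$ for which $i$ and $j$ share a bag, and let $\mathbf W_a$ be the block of bag $a$. Let $\mathcal X_\theta$ be the set of points $x=(\mathbf W,\mathbf u)$ that satisfy (1b), (1c), $W_{00}=1$ and $\mathbf W_a\succeq\mathbf 0$ for all $a$. This set is compact and convex. The points that arise from a vector $\mathbf v$ as in (1d) form the AC-feasible set $\mathcal F_\theta\subset\mathcal X_\theta$. Define

$$\|x-x'\|:=\max_a\|\mathbf W_a-\mathbf W'_a\|_F,$$

$$g(\mathbf D):=(\mathrm{Tr}\,\mathbf D)^2-\|\mathbf D\|_F^2,\qquad g(x):=\sum_ag(\mathbf W_a).$$

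The *rank defect* $g(x)$ is nonnegative on $\mathcal X_\theta$ and vanishes on $\mathcal F_\theta$.

**Lemma 1.** Under Assumptions 1 and 2, there is a computable $\Gamma\ge2$, bounded by a polynomial in $N$ and $\Lambda$, with the following properties.

(i) On $\mathcal X_2$, the quantities $|J|$, $g$, $\|\mathbf W_a\|_F$ and $|u_i|$ are at most $\Gamma$.

(ii) If $\theta\le1$, $x\in\mathcal X_\theta$ and $g(x)\le1/\Gamma$, there is $x^\natural\in\mathcal F_{\theta+\Gamma g(x)}$ with the same setpoints as $x$ such that

$$\|x^\natural-x\|\le\Gamma g(x),\qquad |J(x^\natural)-J(x)|\le\Gamma g(x).$$

(iii) If $x,x'\in\mathcal F_2$, then $\|x-x'\|\le\Gamma\|\mathbf u-\mathbf u'\|_\infty$.

*Proof.* See Appendix A. □

By (iii), setpoints determine at most one power flow within the limits. They are called *feasible* if it exists, and their cost is then well defined.

## III. Setpoint Controller

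### A. Conditioning

Denote the optimal cost of a feasible instance by $J^{\rm opt}$.

**Definition 1.** Let $L\ge1$. A feasible instance is *$L$-conditioned* if it has an optimal point $x^{\rm opt}$ such that:

(a) for $0\le h\le1/L$, problem $\mathrm{OPF}_{\theta-h}$ is feasible, with optimal cost at most $J^{\rm opt}+Lh$;

(b) for $0\le h\le1$ and all $x\in\mathcal F_{\theta+h}$,

$$J(x)+Lh\ge J^{\rm opt}+\|\mathbf u-\mathbf u^{\rm opt}\|_\infty^2/L.\tag{3}$$

An infeasible instance is *$L$-conditioned* if $\mathrm{OPF}_{\theta+1/L}$ is also infeasible. □

The property persists when $L$ increases. Condition (b) permits any number of local minima, provided that distant ones are not nearly tied with the optimum.

**Lemma 2.** Under Assumptions 1–3, for every $L\ge1$, the probability that the instance is not $L$-conditioned is at most $24N\Gamma/(\sigma L)$.

*Proof.* See Appendix B. □

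Conditioning extends from the AC-feasible set to the whole relaxation.

**Lemma 3.** Let Assumptions 1 and 2 hold, let the instance be $L$-conditioned, and let $\kappa\ge4\Gamma^2L$. If the instance is feasible, then

$$J(x)+\kappa g(x)\ge J^{\rm opt}+\|x-x^{\rm opt}\|^2/\kappa\qquad\text{for all }x\in\mathcal X_\theta.\tag{4}$$

If it is infeasible, then $g(x)>1/(\Gamma L)$ on $\mathcal X_\theta$.

*Proof.* See Appendix C. □

### B. Controller synthesis

The controller keeps a guess $\hat L$ of $L$ and sets

$$\kappa:=4\Gamma^2\hat L,\qquad K:=3\Gamma\kappa,\qquad \Phi(x):=J(x)+Kg(x).\tag{5}$$

Its state consists of a center $\bar x\in\mathcal X_\theta$, a lower bound $B\le\min_{\mathcal X_\theta}\Phi$, and an accuracy $E>0$. The search radius is always $r:=\sqrt{32\kappa E}$.

The basic step is a *sweep* at an offset $\theta'\le\theta$, constructed in Section IV. A sweep implicitly defines a finite family of *candidates*. Each candidate $\pi$ has a value $\mathrm{val}(\pi)$ and one block for each bag.

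**Lemma 4.** Under Assumptions 1 and 2, a sweep has the following properties.

(i) Let $x\in\mathcal X_{\theta'}$ satisfy $\|x-\bar x\|\le r$ and $\Phi(x)\le B+2E$. Some candidate has value at most $\Phi(x)+E/8$ and blocks within $r/8$ of those of $x$.

(ii) Every candidate $\pi$ can be converted to a point $x(\pi)\in\mathcal X_{\theta'}$ with $\Phi(x(\pi))\le\mathrm{val}(\pi)+E/8$ and blocks within $r/8$ of those of $\pi$.

(iii) The sweep finds and converts a candidate of least value, if one exists. It also lists the blocks that occur in candidates with value at most a given threshold. The number of operations is polynomial in $N,\Lambda,\kappa$ and **independent of $E$**.

*Proof.* See Section IV and Appendix D. □

**Algorithm 1** (initially $\hat L=1$)

- **[S1]** Set the parameters (5). If $\mathcal X_\theta$ is empty, report infeasibility and stop. Otherwise pick $\bar x\in\mathcal X_\theta$, and set $B=-\Gamma$ and $E=2\Gamma K$.
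- **[S2]** Sweep at offset $\theta$. Let $v$ be the least value and $x^+$ the converted point. If a candidate of value at most $v+E/4$ has a block farther than $3r/8$ from the corresponding block of $x^+$, double $\hat L$ and go to [S1].
- **[S3]** Set $\bar x\leftarrow x^+$ and $B\leftarrow v-E/8$, and then $E\leftarrow E/4$. If $B>\Gamma$, report infeasibility and stop. If $E>1$, go to [S2].
- **[S4]** Set $h=E/(4\kappa)$, sweep at offset $\theta-h$, and convert the best candidate to $x$. If there is no candidate, or $\Gamma g(x)>h$, or $\Phi(x)>B+2E$, double $\hat L$ and go to [S1].
- **[S5]** Issue the setpoints of $x$ with certified gap $2E$, unless a smaller gap was certified earlier. Go to [S2].

**Theorem 1.** Let Assumptions 1 and 2 hold. There are constants $c,c'$, depending only on $\omega$, such that Algorithm 1 has the following properties.

(i) On every instance, all issued setpoints are feasible for the nonconvex problem (1), and their cost exceeds $J^{\rm opt}$ by at most the certified gap. Every report of infeasibility is correct.

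(ii) Let the instance be $L$-conditioned and let $0<\varepsilon\le1$. Within $(N\Lambda L)^c\ln(2/\varepsilon)$ operations, the algorithm reports infeasibility or issues setpoints with gap at most $\varepsilon$. These setpoints satisfy $\|\mathbf u-\mathbf u^{\rm opt}\|_\infty\le\sqrt{L\varepsilon}$.

(iii) Let Assumption 3 also hold, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $0<\varepsilon\le1$, infeasibility or a gap of at most $\varepsilon$ is certified within

$$\Big(\frac{N\Lambda}{\sigma\delta}\Big)^{c'}\ln\frac2\varepsilon$$

operations.

*Proof.* See Appendix E. □

As in [1], each setpoint can be applied when it is issued, without waiting for the inverters to settle. Let $u_i(t)\in\mathcal Y_i$ be the reference in force and $y_i(t)$ the output power. Suppose there are $\beta,\tau>0$ such that, for all $u^\circ\in\mathcal Y_i$ and $t\ge s\ge0$,

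$$|y_i(t)-u^\circ|\le\beta e^{-(t-s)/\tau}+\beta\sup_{s\le t'\le t}|u_i(t')-u^\circ|.\tag{6}$$

The first-order inverter models used in [1] satisfy (6).

**Corollary 1.** Let Assumptions 1 and 2 and condition (6) hold. Let the instance be feasible and $L$-conditioned, let each operation take at most $\Delta$ seconds, and put $T:=\Delta(N\Lambda L)^c$. Then

$$|y_i(t)-u_i^{\rm opt}|\le\beta e^{-t/(2\tau)}+2\beta\sqrt L\,e^{-t/(4T)},\qquad t\ge2T.$$

Under Assumption 3, such an $L$ exists almost surely.

*Proof.* By Theorem 1(ii), the gap in force at a time $t'\ge T$ is at most $2e^{-t'/T}$. Hence $|u_i(t')-u_i^{\rm opt}|\le2\sqrt L\,e^{-t'/(2T)}$. Apply (6) with $s=t/2$. The last claim follows from Lemma 2. □

*Remark (one draw for many periods).* Lemma 2 is uniform in the loads and operating regions. Fix any schedule of them that satisfies Assumption 2 with common constants, and draw the prices and $\theta$ once. The expected fraction of periods in which the bound of Theorem 1(iii) fails is at most $\delta$.

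*Remark (scope).* The exponents are large, so Theorem 1 is a complexity result and makes no claim of practical speed. Bit complexity is not analyzed. The controller uses the loads and available powers, which are constant during a run. Unlike the controller of [1], it does not feed back the inverter outputs. Feasibility is guaranteed for the setpoints, and not along the transients between them.

## IV. Message-Passing Implementation of the Sweep

### A. A convex set with local constraints

Since $g$ is a quadratic form, expansion around the blocks $\bar{\mathbf W}_a$ of $\bar x$ gives

$$\Phi(x)=\ell(x)+K\sum_ag(\mathbf W_a-\bar{\mathbf W}_a).\tag{7}$$

Here $\ell$ is $J$ plus one affine term per bag, so $\ell$ is convex. Because $|g(\mathbf D)|\le\omega\|\mathbf D\|_F^2$, the last term of (7) has modulus at most

$$R:=Kn\omega r^2$$

when $\|x-\bar x\|\le r$.

The constraints and costs are assigned to bags as follows.

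- Each term $Y_{ij}^*W_{ij}$, each term of $\mathrm{Tr}(\mathbf C\mathbf W)$, each bag-supported limit, and the equation $W_{00}=1$ goes to one bag containing its nodes.
- The setpoint, operating region, cost and balance equation of node $i$ go to the highest bag containing $i$.
- The function $H$ and the limits on $\mathrm{Tr}(\mathbf C\mathbf W)$ go to the root.

Bag $a$ shares with its parent an *interface* $z_a$, consisting of:

- the block $\mathbf W_a$;
- for each $i\in\mathcal B_a$, the sum of the terms $Y_{ij}^*W_{ij}$ assigned to the subtree of $a$;
- the corresponding partial sum of $\mathrm{Tr}(\mathbf C\mathbf W)$;
- an upper bound $f_a$ on the part of $\ell$ assigned to that subtree.

The root has an interface of the same form. Each interface lies in $\mathbb R^p$, with $p=\omega^2+2\omega+2$.

The variables of bag $a$ are $z_a$, the interfaces of its children, and its assigned setpoints. Its *local set* $\mathcal K_a$ imposes:

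- its assigned constraints, $\mathbf W_a\succeq\mathbf0$, and $\|\mathbf W_a-\bar{\mathbf W}_a\|_F\le r$;
- agreement of $\mathbf W_a$ with the children's blocks on common entries;
- the recursions for the partial sums, with an inequality in the case of $f_a$;
- at the root, $B-R\le f_{\rm root}\le B+2E+R$.

Each $\mathcal K_a$ is closed and convex. Let $\mathcal K$ be the compact convex set of assignments that satisfy all of them. Every $z\in\mathcal K$ defines a point $x\in\mathcal X_{\theta'}$ with

$$\Phi(x)\le F(z):=f_{\rm root}+K\sum_ag(\mathbf W_a-\bar{\mathbf W}_a).\tag{8}$$

Conversely, every $x$ as in Lemma 4(i) lifts to a point of $\mathcal K$ with equality in (8). If $\mathcal K$ is empty, there are no candidates.

### B. Cells and candidates

Set

$$\eta:=\frac1{16n(1+3R/E)}.\tag{9}$$

The ratio $R/E=96\,n\omega\Gamma\kappa^2$ does not depend on $E$, so neither does $\eta$.

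Let $\mathcal A_a$ be the projection of $\mathcal K$ on $z_a$. Appendix D shows that $2p$ linear optimizations over $\mathcal K$ yield at most $\lceil2^pp/\eta\rceil^p$ parallelepipeds, called *cells*, that cover $\mathcal A_a$ and satisfy

$$\alpha-\alpha'\in\eta(\mathcal A_a-\mathcal A_a)\quad\text{whenever }\alpha,\alpha'\text{ lie in the same cell}.\tag{10}$$

Each bag considers every choice of cells for its own interface and those of its children. It tests whether $\mathcal K_a$ has a point whose interfaces lie in these cells. This is a convex program of bounded dimension. If the test succeeds, the bag stores one such point as a *witness*.

A *candidate* is a choice of one cell per interface for which every bag has a witness. Its block at bag $a$ is the block $\mathbf W_a$ of that bag's witness. Its value is $F$ evaluated at these blocks and at the $f_{\rm root}$ of the root's witness.

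The value is a sum of one term per bag. Min-sum message passing up and down the tree therefore finds a best candidate. It also finds the least value among the candidates that use any given witness.

### C. Converting a candidate

Neighboring witnesses lie in the same cell but need not agree. For each non-root bag $s$, let $\alpha_s$ and $\alpha'_s$ be the values given to $z_s$ by the witnesses of $s$ and of its parent. By (10), there are $q^s,\hat q^s\in\mathcal K$ whose $z_s$-components satisfy

$$\alpha_s+\eta\,\hat q^s_s=\alpha'_s+\eta\,q^s_s.\tag{11}$$

Let $q^{s,a}$ be $\hat q^s$ if $a$ lies in the subtree of $s$, and $q^s$ otherwise, restricted to the variables of bag $a$. Replace the witness $w^a$ of bag $a$ by

$$\hat w^a:=\frac{w^a+\eta\sum_{s\ne\rm root}q^{s,a}}{1+(n-1)\eta}.\tag{12}$$

This is a convex combination of points of $\mathcal K_a$, so it lies in $\mathcal K_a$.

Now compare a bag $s$ with its parent. For every $s'\ne s$, both lie on the same side of the tree edge above $s'$, so both use the same point of $\mathcal K$ in (12). Their remaining terms agree on $z_s$ by (11). The points $\hat w^a$ are therefore exactly consistent and define a point of $\mathcal K$. The corresponding point of $\mathcal X_{\theta'}$ is $x(\pi)$.

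No constraint qualification is used, and the repair does not compound with the depth of the tree.

## V. Hard Test Cases

Two families of instances delimit Theorem 1. Both use single-phase resistive networks, curtailment-only inverters and an export limit at the substation. The objective is proportional to total curtailment. Both satisfy Assumption 2, with $\Lambda$ polynomial in $N$.

**Proposition 1.**

(i) Consider star networks, for which $\omega=2$, with $\theta=0$ and all $\xi_i^P=\xi_i^Q=0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes feasible setpoints within $\varepsilon$ of the optimal cost in time polynomial in the input length and $\log(1/\varepsilon)$.

(ii) From any graph with a sufficiently large even number of vertices, one can construct in polynomial time a meshed network with the following property. For every $\theta\in[0,1]$ and all $\xi_i^P,\xi_i^Q\in[-1,1]$, any feasible setpoints within $1$ of the optimal cost determine the minimum bisection width of the graph.

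*Proof.* See Appendix F. □

Part (i) is in the spirit of [10], and shows that Assumptions 1 and 2 leave the problem NP-hard. Since minimum bisection is NP-hard [21], part (ii) shows that the perturbation does not remove the hardness on unrestricted topologies.

## VI. Concluding Remarks and Future Work

On bounded-treewidth networks with a voltage-stability margin, slightly random prices and limits make the nonconvex OPF tractable with high probability. Globally optimal inverter setpoints are then approached at a geometric rate, with polynomially many convex programs per digit, and all issued setpoints are feasible and certified. Open questions include reducing the exponents, carrying out a bit-complexity analysis, and identifying conditions under which random loads alone suffice.

## Appendix

### A. Proof of Lemma 1

Here $O(\cdot)$ hides computable factors that are polynomial in $N$ and $\Lambda$. Claim (i) holds because the voltage limits bound the diagonal of each positive semidefinite block.

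Put $\mathbf s=\mathbf u-\mathbf d$. The power-flow equations say that $(V_1,\dots,V_N)$ is a fixed point of

$$[\mathcal T_{\mathbf s}(V)]_i:=\sum_jZ_{ij}\big((s_j/V_j)^*-Y_{j0}\big).$$

By (2), $\mathcal T_{\mathbf s}$ has Lipschitz constant $1-\gamma$ in the maximum norm on the set where all $|V_j|\ge\underline V$. Two points of $\mathcal F_2$ therefore satisfy

$$\gamma\max_i|V_i-V_i'|=O(\|\mathbf u-\mathbf u'\|_\infty),$$

which gives (iii). On the larger set where all $|V_j|\ge(1-\gamma/4)\underline V$, the Lipschitz constant is at most $(1-\gamma)/(1-\gamma/4)^2\le1-\gamma/2$.

For (ii), write $g=g(x)$ and take it to be below a sufficiently small inverse polynomial. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf W_a$. Then $\lambda_1\ge\underline V^2$ and $g(\mathbf W_a)\ge2\lambda_1\sum_{k\ge2}\lambda_k$. Hence

$$\mathbf W_a=\mathbf v_a\mathbf v_a^{\mathsf H}+O(g)$$

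for a vector $\mathbf v_a$ whose entries have modulus at least $\underline V/2$.

Proceed from the root. If bag $a$ shares a node $j$ with its parent $a'$, rotate $\mathbf v_a$ so that $v_a(j)$ and $v_{a'}(j)$ have the same phase. Comparing the entries $W_{jj}$, and then $W_{ij}$, gives $v_a(i)=v_{a'}(i)+O(g)$ at every shared node $i$.

The bags containing $i$ are connected, so all their values at $i$ agree to within $O(g)$. Choose one as $\tilde V_i$, rotate all vectors together so that $\tilde V_0>0$, and reset $\tilde V_0=1$. Then $W_{ij}=\tilde V_i\tilde V_j^*+O(g)$ on every bag.

Since (1b) is linear in $\mathbf W$, the residual $\varrho:=\max_i|[\mathcal T_{\mathbf s}(\tilde V)]_i-\tilde V_i|$ is $O(g)$. The ball of radius $2\varrho/\gamma$ around $\tilde V$ lies in the set where the Lipschitz constant is $1-\gamma/2$, and it is mapped into itself. It therefore contains a fixed point, which defines $x^\natural$. The blocks, the cost and the left sides of (1c) change by $O(g)$. Taking $\Gamma$ larger than all the polynomial factors, and than the inverse of the threshold on $g$, completes the proof. □

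### B. Proof of Lemma 2

The proof uses the one-dimensional Hardy–Littlewood maximal inequality in the following form. If $\psi$ is monotone on an interval, with total variation at most $D$, then

$$\big|\{t:\ |\psi(t')-\psi(t)|>M|t'-t|\text{ for some }t'\}\big|\le2D/M.\tag{13}$$

*The offset.* Fix the prices. For $\theta'\in[-1,2]$, let $\psi(\theta')$ be the optimal cost of $\mathrm{OPF}_{\theta'}$, or $\Gamma+2$ if that problem is infeasible. This function is nonincreasing, with variation at most $4\Gamma$. By (13), except with probability $8\Gamma/(\sigma L)$,

$$|\psi(\theta')-\psi(\theta)|\le L|\theta'-\theta|\quad\text{for all }\theta'\in[-1,2].\tag{14}$$

Feasible problems have $\psi\le\Gamma$, so (14) prevents a change of feasibility within distance $1/L$ of $\theta$. This gives Definition 1(a), as well as the condition for infeasible instances.

*The prices.* Fix $\theta$, and suppose that the compact set

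$$\mathcal P:=\{(x,h):0\le h\le1,\ x\in\mathcal F_{\theta+h}\}$$

is nonempty. It does not depend on the prices. Let $\zeta$ be one of the $2N$ real coordinates of $\mathbf u$, let $t$ be its price, and fix the other prices.

For $t\in\mathbb R$, let $m(t):=\min_{\mathcal P}(J+Lh)$, and let $\zeta(t)$ be the value of $\zeta$ at a minimizer. The function $m$ is concave, and $\zeta(t)$ is a supergradient. Thus $\zeta(\cdot)$ is nonincreasing, with variation at most $2\Gamma$. By (13), except with probability $8\Gamma/(\sigma L)$, one has $|\zeta(t+s)-\zeta(t)|\le L|s|/2$ for all $s$. Integration gives

$$m(t+s)\ge m(t)+s\zeta(t)-Ls^2/4.$$

Every $(x,h)\in\mathcal P$ satisfies $J(x)+Lh+s\zeta\ge m(t+s)$. Taking $s=-2(\zeta-\zeta(t))/L$ yields

$$J(x)+Lh\ge m(t)+(\zeta-\zeta(t))^2/L.\tag{15}$$

Suppose the instance is feasible, (14) holds, and (15) holds for every coordinate. By (14), $m(t)=J^{\rm opt}$. Applying (15) to an optimal point with $h=0$ shows that $\zeta(t)$ is the corresponding coordinate of $\mathbf u^{\rm opt}$. Maximizing over the coordinates gives (3).

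The total failure probability is at most $8(2N+1)\Gamma/(\sigma L)\le24N\Gamma/(\sigma L)$. □

### C. Proof of Lemma 3

Let the instance be feasible, and write $g=g(x)$. If $g\le1/\Gamma$, apply (3) to $x^\natural$ with $h=\Gamma g$ to obtain

$$J(x)+(1+L)\Gamma g\ge J^{\rm opt}+\|\mathbf u-\mathbf u^{\rm opt}\|_\infty^2/L.$$

Lemma 1 also gives $\|x-x^{\rm opt}\|\le\Gamma g+\Gamma\|\mathbf u-\mathbf u^{\rm opt}\|_\infty$. Consequently

$$\|x-x^{\rm opt}\|^2/\kappa\le g+\|\mathbf u-\mathbf u^{\rm opt}\|_\infty^2/L.$$

Since $\kappa\ge(1+L)\Gamma+1$, inequality (4) follows.

If $g>1/\Gamma$, the left side of (4) is at least $3\Gamma$ and the right side is at most $\Gamma+1$.

For an infeasible instance, a point with $g\le1/(\Gamma L)$ would give $x^\natural\in\mathcal F_{\theta+1/L}$, contrary to Definition 1. □

### D. Proof of Lemma 4

*Construction of the cells.* The following greedy procedure is in the manner of Betke and Henk [22]. Write $\mathcal A=\mathcal A_a$. At step $k=1,\dots,p$, choose a nonzero $\nu_k$ orthogonal to all vectors retained so far. Maximize and minimize $\nu_k^{\mathsf T}z_a$ over $\mathcal K$, and let $e_k$ be the difference of the two optimal interfaces. Retain $e_k$ if $\nu_k^{\mathsf T}e_k>0$, and retain $\nu_k$ otherwise.

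The retained vectors form a basis of $\mathbb R^p$. Each retained $\nu_k$ is orthogonal to $\mathcal A-\mathcal A$, so the retained $e_k$ span $\mathcal A-\mathcal A$.

Write an element of $\mathcal A-\mathcal A$ as $\sum_kt_ke_k$. For $j<k$ one has $\nu_k^{\mathsf T}e_j=0$. For every $e\in\mathcal A-\mathcal A$ one has $|\nu_k^{\mathsf T}e|\le\nu_k^{\mathsf T}e_k$. Hence

$$|t_k|\le1+\sum_{j>k}|t_j|,\qquad\text{and so}\qquad|t_k|\le2^{p-1}.$$

Fix an origin in $\mathcal A$ and divide this coordinate box into cubes of side at most $\eta/p$. Their images are the cells. Two points of one cell differ by $\sum_kt_ke_k$ with $\sum_k|t_k|\le\eta$. Since $\mathcal A-\mathcal A$ is convex and symmetric, (10) holds. The points $q^s,\hat q^s$ in (11) are explicit convex combinations of the stored optimizers.

*Error bounds.* The local sets confine each block to a ball of diameter $2r$, and $f_{\rm root}$ to an interval of length $2E+2R$.

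A point $z\in\mathcal K$ selects a candidate through cells that contain its interfaces. By (10), its blocks are within $2\eta r$ of those of the candidate, and the two values of $f_{\rm root}$ differ by at most $\eta(2E+2R)$. By (12), the same bounds hold between any candidate and its converted point, with $n\eta$ in place of $\eta$. In both cases the blocks differ by at most $2n\eta r\le r/8$.

On the ball of radius $r$, the form $g$ has Lipschitz constant $2\omega r$. In both cases, therefore,

$$|F-\mathrm{val}(\pi)|\le n\eta(2E+2R)+Kn(2\omega r)(2n\eta r)=n\eta(2E+6R)=E/8.$$

Together with (8), this proves (i) and (ii).

*Operation count.* A sweep solves at most $2pn+1$ convex programs over $\mathcal K$ and at most $n\lceil2^pp/\eta\rceil^{3p}$ local ones. Message passing is polynomial in the latter number. Since $1/\eta=O(n^2\Gamma\kappa^2)$, claim (iii) follows. □

### E. Proof of Theorem 1

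*Claim (i).* Let $\Phi^{\min}:=\min_{\mathcal X_\theta}\Phi$. For every guess $\hat L$, the following invariant holds after [S1] and after each [S3]:

$$B\le\Phi^{\min}\le\Phi(\bar x)\le B+E,\ \text{ and every minimizer of }\Phi\text{ is within }r\text{ of }\bar x.\tag{16}$$

After [S1], this follows from Lemma 1(i) and $r\ge2\Gamma$.

Suppose (16) holds before [S2]. By Lemma 4(i), each minimizer has a candidate with value at most $\Phi^{\min}+E/8$. Combining this with Lemma 4(ii) gives

$$v-E/8\le\Phi^{\min}\le\Phi(x^+)\le v+E/8.\tag{17}$$

This is the first part of (16) for the updated state. The candidate of a minimizer has value at most $v+E/4$. If the test in [S2] is passed, that minimizer is within $r/8+3r/8=r/2$ of $x^+$. Since $r/2$ is the new radius, (16) is preserved.

For a feasible instance, $B\le\Phi^{\min}\le J^{\rm opt}\le\Gamma$. Reports of infeasibility are therefore correct.

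If [S4] is passed, then $x\in\mathcal X_{\theta-h}$ and $\Gamma g(x)\le h\le1$. Lemma 1(ii) gives $x^\natural\in\mathcal F_\theta$ with the same setpoints, and

$$J(x^\natural)\le J(x)+\Gamma g(x)\le\Phi(x)\le B+2E\le J^{\rm opt}+2E.$$

*Claim (ii).* It is shown first that no restart occurs once $\hat L\ge L$.

Let the instance be feasible. By (4), $\Phi^{\min}=J^{\rm opt}$, and for all $x\in\mathcal X_\theta$,

$$\Phi(x)-J^{\rm opt}\ge2\Gamma\kappa\,g(x)+\|x-x^{\rm opt}\|^2/\kappa.\tag{18}$$

In [S2], let $\pi$ have value at most $v+E/4$. By (17) and Lemma 4(ii), both $x(\pi)$ and $x^+$ have $\Phi\le J^{\rm opt}+E/2$. By (18), the distance between them is at most $2\sqrt{\kappa E/2}=r/4$. The blocks of $\pi$ are thus within $3r/8$ of those of $x^+$, and the test is passed.

In [S4], one has $h\le1/L$. Definition 1(a) gives $x_h\in\mathcal F_{\theta-h}$ with

$$\Phi(x_h)=J(x_h)\le J^{\rm opt}+E/4\le B+2E.$$

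By (16) and (18), both $x_h$ and $\bar x$ are within $\sqrt{\kappa E}$ of $x^{\rm opt}$, so $\|x_h-\bar x\|\le r$. Lemma 4 then yields a converted point $x$ with

$$\Phi(x)\le J^{\rm opt}+E/2\le B+2E.$$

By (18), $\Gamma g(x)\le E/(4\kappa)=h$. This test is passed as well.

Now let the instance be infeasible. While $E>1$, one has $r/4\ge2\Gamma$, which bounds the diameter of $\mathcal X_\theta$. By Lemma 4(ii), the test in [S2] is passed. Lemma 3 gives

$$\Phi^{\min}>K/(\Gamma L)-\Gamma\ge11\Gamma.$$

By (16), $B>\Gamma$ holds no later than the first time that $E\le1$. Infeasibility is thus reported before [S4] is reached.

It follows that $\hat L<2L$ throughout, and there are at most $2+\log_2L$ runs.Each execution of [S3] divides $E$ by four. Within $O(\log(\Gamma K/\varepsilon))$ sweeps, every run therefore restarts, reports infeasibility, or certifies a gap of at most $\varepsilon$. Lemma 4(iii) gives the operation count. The bound on $\|\mathbf u-\mathbf u^{\rm opt}\|_\infty$ is (3) with $h=0$.

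*Claim (iii).* Apply claim (ii) and Lemma 2 with $L=24N\Gamma/(\sigma\delta)$. □

### F. Proof of Proposition 1

In both constructions $Q_i=0$, and the voltage limits are

$$0.85-\theta/100\le|V_i|^2\le1.2+\theta/100.$$

Minimizing curtailment is equivalent to maximizing the total net injection $\sum_is_i$. Each choice of setpoints has a real power flow near $1$ pu, by the contraction argument of Appendix A. It satisfies the voltage limits, and it is the only power flow that does.

*Part (i).* PARTITION [23] remains NP-complete for integers in an interval $[M,2M]$. To see this, add a number $M$ larger than their sum to each given integer, and append equally many copies of $M$. Divide the resulting integers by $M$ to obtain weights $w_i\in[1,2]$.

Connect node $i$ to node $0$ with conductance $100w_i$. Let $d_i=0.99w_i$ and $P_i\in[0,2w_i]$. Writing $V_i=1+\nu_i/100$, one has

$$s_i=w_i(\nu_i+\nu_i^2/100),\qquad\nu_i\in[-1,1].$$

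The export is $\sum_iw_i\nu_i$. Require it to be at most $\theta=0$. Then $\sum_is_i\le\sum_iw_i/100$, and a partition attains equality.

Conversely, suppose that feasible setpoints come within $\varepsilon$ of this bound. Then $|\sum_iw_i\nu_i|\le\varepsilon$ and $\sum_iw_i(1-\nu_i^2)\le100\varepsilon$. Round each $\nu_i$ to a nearest point of $\{-1,1\}$. The resulting signed sum of the $w_i$ has modulus at most $101\varepsilon$. For $\varepsilon<1/(101M)$ it is zero, so a partition exists.

*Part (ii).* Let the graph have $N$ vertices, Laplacian $\mathbf L$ and minimum bisection width $\mu$. Connect each vertex to node $0$ with conductance $N^6$, and give each edge conductance $N^2$. Let $d_i=1$ and $P_i\in[0,2]$, so that $\mathbf s\in[-1,1]^N$. Limit the export to $N^{-12}\theta$, and weight curtailment by $N^{13}$.

Here $\mathbf Z=N^{-6}(\mathbf I+N^{-4}\mathbf L)^{-1}$ is entrywise nonnegative, with row sums $N^{-6}$. Hence $V_i=1+O(N^{-6})$, and the injected currents are $s_i+O(N^{-6})$. Since $\|\mathbf L\|_2\le N$,

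$$N^6\cdot\text{loss}=f(\mathbf s)+O(N^{-5}),\qquad f(\mathbf s):=\|\mathbf s\|_2^2-N^{-4}\mathbf s^{\mathsf T}\mathbf L\mathbf s.$$

The export equals $\sum_is_i$ minus the loss.

The function $f$ is convex. Because $N$ is even, the vertices of the section $\{\sum_is_i=0\}$ of the cube are the balanced sign vectors. The maximum of $f$ on this section is therefore $N-4\mu N^{-4}$.

A feasible $\mathbf s$ with $\sum_is_i\ge0$ is within $\ell_1$-distance $O(N^{-5})$ of the section. The export limit then gives

$$N^6\sum_is_i\le N-4\mu N^{-4}+O(N^{-5}).$$

Conversely, start from a minimum bisection and raise one coordinate from $-1$ until the export is zero. The change is $O(N^{-5})$, so this point attains the bound up to $O(N^{-5})$.

The price terms have modulus at most $2N$. Setpoints within $1$ of the optimal cost therefore maximize $N^6\sum_is_i$ to within $O(N^{-6})$. For large $N$, this value determines the integer $\mu$. □

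## References

[1] E. Dall'Anese, S. V. Dhople, and G. B. Giannakis, "Photovoltaic inverter controllers seeking AC optimal power flow solutions," *IEEE Trans. Power Syst.*, 2016; arXiv:1501.00188.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Syst.*, 2012.

[3] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, 2015.

[4] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of optimal power flow in radial distribution networks including transverse components," arXiv:1605.01964.

[5] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[6] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

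[7] V. Häberle, A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Non-convex feedback optimization with input and output constraints," *IEEE Control Syst. Lett.*, 2021.

[8] A. S. Zamzam, N. D. Sidiropoulos, and E. Dall'Anese, "Beyond relaxation and Newton-Raphson: Solving AC OPF for multi-phase systems with renewables," arXiv:1612.07255.

[9] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Math. Program.*, 2014.

[10] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, 2016.

[11] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, 2018.

[12] K. Dvijotham, M. Chertkov, P. Van Hentenryck, M. Vuffray, and S. Misra, "Graphical models for optimal power flow," *Constraints*, 2017.

[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

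[14] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[15] F. H. Clarke, "A new approach to Lagrange multipliers," *Math. Oper. Res.*, 1976.

[16] G. M. Lee and T. S. Phạm, "Generic properties for semialgebraic programs," *SIAM J. Optim.*, 2017.

[17] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, 1990.

[18] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *J. Global Optim.*, 1994.

[19] Z. Wang, B. Cui, and J. Wang, "A necessary condition for power flow insolvability in power distribution systems with distributed generators," *IEEE Trans. Power Syst.*, 2017.

[20] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, 2016.

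[21] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, 1976.

[22] U. Betke and M. Henk, "Approximating the volume of convex bodies," *Discrete Comput. Geom.*, 1993.

[23] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
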